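# The value of the propensity score: Exact efficiency bounds in the inconsistency regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the mean of an outcome missing at random in the linear–GLM model of Celentano and Wainwright, where the number of Gaussian confounders is proportional to the sample size and neither nuisance function can be estimated consistently. Consistent and $\sqrt n$-consistent estimators are known. We determine the smallest achievable asymptotic variance, at every aspect ratio and for a class of links that includes the logistic and probit. It is computed from the Fisher information of a ten-parameter selection model, after subtracting an explicit correction. We construct an estimator that attains it, with valid confidence intervals. We also compute the bound when the propensity score is known. In fixed dimension the two bounds coincide. Here their ratio can be arbitrarily large, even without confounding.

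## 1 Introduction

An efficiency bound gives the smallest variance with which a target can be estimated when nuisance components are unknown. We compute such a bound for the mean $\mu_y=\mathbb E[y]$ of an outcome missing at random. The data are $n$ independent copies of $(x,a,ay)$, where $x\in\mathbb R^p$ holds the covariates and $a\in\{0,1\}$ indicates whether $y$ is observed.

In classical theory, the bound is the same whether or not the propensity score $\mathbb P(a=1\mid x)$ is known [RRZ94, Hah98]. The estimators that attain it rely on consistent estimates of the nuisance functions.

### 1.1 Efficiency in the inconsistency regime

Celentano and Wainwright [CW23] study a model in which such estimates are unavailable. The covariates are Gaussian with unknown mean and known covariance, so after whitening $x\sim N(\mu_x,I_p)$. The model is
$$
\eta=b+\Theta^\top(x-\mu_x)\in\mathbb R^2,\qquad y=\eta_1+\sigma\varepsilon,\qquad \mathbb P(a=1\mid x,y)=\pi(\eta_2). \tag{1}
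$$
Here $\varepsilon\sim N(0,1)$ is independent of $x$, the link $\pi$ is known, and $p/n\to\delta\in(0,\infty)$. The columns of $\Theta\in\mathbb R^{p\times2}$ are the outcome and propensity coefficients, and the target is $\mu_y=b_1$.

They construct two consistent estimators, one of which is given the propensity score. In their simulations this oracle has the larger variance. That comparison concerns two particular procedures, and it suggests a question about the model itself:

> When the propensity score cannot be learned, how much is it worth to know it?

An answer requires the exact efficiency bound both with and without this knowledge. We obtain both, and show that they are attained. Knowing the propensity score can reduce the optimal variance by an arbitrarily large factor.

### 1.2 Related literature

When least squares is feasible, Yadlowsky [Yad22] and Jiang et al. [JMSS22] compute the variances of classical estimators under proportional asymptotics. For arbitrary $\delta$, consistency is due to [CW23]. Chen, Liu and Mukherjee [CLM24] then obtained $\sqrt n$-consistency and asymptotic normality by the method of moments. Theirs is the closest result to ours, and our pilot estimator follows their approach. For unknown covariance, Lu [Lu26] determines minimax rates for linear functionals in linear regression. We know of no earlier result giving the optimal variance in model (1).

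Robins and Ritov [RR97] showed that a known propensity score can be indispensable when the outcome model is unrestricted. In (1), both models are parametric and correctly specified, and the rate is $n^{-1/2}$ either way.

We borrow two ideas. The first is to reduce a many-parameter problem by invariance and apply Le Cam's theory, as in [CJ09, Mor09]; see also [DE16] on random-effects likelihoods in linear regression. Those works have explicit Gaussian or Wishart likelihoods. The second is the cavity method for log-concave measures [ST03, Tal11]. The fixed point equation (2) is the usual one for Bayes-optimal estimation [BKMMZ19, AMBKMZ18]. Our main technical step is to differentiate the cavity approximation with respect to the model parameters, which identifies the Hessian of the marginal likelihood.

### 1.3 Outline of paper

Section 2 defines the bound and the estimator, and Section 3 states the guarantees. Section 4 derives them from an expansion of the marginal likelihood. Section 5 discusses limitations. The technical arguments are in the appendices.

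### 1.4 Notation

We write $A\bullet B=\operatorname{tr}(A^\top B)$, and $\varphi_S$ for the $N(0,S)$ density. Set $\Gamma=\Theta^\top\Theta$. The *summary* of a model is the six-dimensional parameter $\vartheta=(b,\sigma^2,\Gamma)$. The response $O=(a,ay)$ has conditional density
$$
P(o\mid\eta)=\big(1-\pi(\eta_2)\big)^{1-a}\,\big(\pi(\eta_2)\,\varphi_{\sigma^2}(y-\eta_1)\big)^{a},
$$
and $\ell=\log P$. Finally, $\bar\pi=\mathbb P(a=1)$.

## 2 Efficient estimation in the inconsistency regime

### 2.1 The surrogate model

For a matrix $0\preceq C\preceq\Gamma$, put $Q=\Gamma-C$ and draw
$$
m\sim N(0,Q),\qquad u\mid m\sim N(m,C),\qquad O\mid(m,u)\sim P(\cdot\mid b+u).
$$
Only $(m,O)$ is observed. One may think of $m$ as the learnable part of the two linear predictors. Expectation in this model is written $\mathsf E$.

Let $Z(o,m,C)$ be the density of $O$ given $m$, and define
$$
g=\nabla_m\log Z,\qquad J=-\nabla_m^2\log Z,\qquad H=gg^\top-J,\qquad K=mg^\top+CH.
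$$
The variables $g,H,K$ have mean zero given $m$. Write $\bar J=\mathsf E J=\mathsf E[gg^\top]$. We take $C$ to solve the *fixed point equation*
$$
\delta\,(C^{-1}-\Gamma^{-1})=\bar J. \tag{2}
$$
Appendix A shows that the solution is unique and satisfies $0\prec C\prec\Gamma$.

### 2.2 The adjusted information

Enlarge the surrogate by letting $u\mid m\sim N(m,C+N)$ and $\eta=b+(I+A)^\top u$. Here $A$ is any $2\times2$ matrix and $N$ is symmetric. At $A=N=0$, the score in the direction $v=(\dot b,\dot\sigma^2,A,N)\in\mathbb R^{10}$ is
$$
s_v=\dot b^\top g+\dot\sigma^2\,\partial_{\sigma^2}\log Z+A\bullet K+\tfrac12N\bullet H .
$$
Define the symmetric $10\times10$ matrix $\mathcal J$ by
$$
v^\top\mathcal Jv=\mathsf E[s_v^2]-\frac1{2\delta}\operatorname{tr}\big[(\bar JN)^2\big]. \tag{3}
$$
With $\mathcal J^+$ its Moore–Penrose inverse, the efficiency bound is
$$
V=(\mathcal J^+)_{11}+Q_{11}. \tag{4}
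$$

### 2.3 The estimator

We treat the coefficients as random effects that are correlated across the two equations. Let
$$
\widetilde L(\vartheta)=\mathbb E_{\Theta,z}\prod_{i=1}^nP\Big(O_i\,\Big|\,b+\Theta^\top(x_i-\bar x)+\frac z{\sqrt n}\Big), \tag{5}
$$
where the rows of $\Theta$ are independent $N(0,\Gamma/p)$, and $z\sim N(0,\Gamma)$ is independent of them. We apply Le Cam's one-step construction [LY00] in three stages.

1. Compute the moment estimator of Appendix D and round it to a point $\widetilde\vartheta$ of the grid $n^{-1/2}\mathbb Z^6$.
2. Find the quadratic polynomial $f(h)$ that agrees with $\log\widetilde L(\widetilde\vartheta+h/\sqrt n)$ at the 28 points $0$, $e_j$ and $e_j+e_k$, $j\le k$.
3. Let $\widehat\mu$ be the first coordinate of $\widetilde\vartheta+n^{-1/2}\arg\max f$, and set $\widehat V=[(-\nabla^2f)^{-1}]_{11}$.

If a step is undefined, return zero. The integrand in (5) is log-concave under Assumption A1 below, so the polynomial-time integration algorithms of [LV06] apply to it.

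## 3 Theoretical guarantees

### 3.1 Assumptions

**Assumption A1.**

- (a) $p/n\to\delta\in(0,\infty)$.
- (b) The link $\pi:\mathbb R\to(0,1)$ is smooth with $\pi'>0$. The functions $\log\pi$ and $\log(1-\pi)$ are concave, and each of their derivatives of order at least two is bounded.
- (c) The summary $\vartheta$ has $\sigma^2>0$ and $\Gamma\succ0$.

The logistic and probit links satisfy (b).

### 3.2 The efficiency bound

Let $\mathcal N_n(R)$ be the set of all models (1) whose summary lies within $R/\sqrt n$ of $\vartheta$. The mean $\mu_x$ and the orientation of $\Theta$ are unrestricted. Thus we localize only the parameters that can be estimated.

**Theorem 1.** *Under Assumption A1, let $w:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing. Every sequence of estimators $T_n$ satisfies*
$$
\lim_{R\to\infty}\liminf_{n\to\infty}\ \sup_{\mathcal N_n(R)}\mathbb E\,w\big(\sqrt n\,|T_n-\mu_y|\big)\ \ge\ \mathbb E\,w\big(|N(0,V)|\big).
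$$

**Theorem 2.** *Under Assumption A1, along every sequence of models (1) whose summaries converge to $\vartheta$,*
$$
\sqrt n\,(\widehat\mu-\mu_y)\Rightarrow N(0,V),\qquad \widehat V\to V\ \text{ in probability}.
$$

Hence $\widehat\mu$ attains the lower bound for every bounded $w$, and $\widehat\mu\pm1.96\,(\widehat V/n)^{1/2}$ is an asymptotically valid 95% interval. The coefficients in both theorems are deterministic. If $\mu_x$ is known, the same proofs give the bound $V-Q_{11}$.

### 3.3 The value of the propensity score

Let $t=(\eta_2-b_2)/\sqrt{\Gamma_{22}}$, and define
$$
\mathsf m=\mathbb E[t\mid a=1]>0,\qquad \mathsf v=\operatorname{Var}(t\mid a=1),\qquad \kappa=\frac1{\bar\pi}\Big(1+\frac{\mathsf m^2}{\mathsf v}\Big).
$$
The numbers $\mathsf m$ and $\mathsf v-1$ are the mean shift and covariance spike that drive the debiasing method of [CW23]. For fixed $p$, the Cramér–Rao bound is $\Gamma_{11}+\sigma^2\kappa$, whether or not the propensity score is known.

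**Theorem 3.** *Suppose that Assumption A1 holds.*

*(a) If the propensity score is known, the efficiency bound in the sense of Theorems 1 and 2 is*
$$
V^{\rm orc}=\Gamma_{11}+\sigma^2\kappa+c\,(\kappa-1).
$$
*Here $c\in(0,\tau^2)$ solves $\delta(c^{-1}-\tau^{-2})=\bar\pi/(\sigma^2+c)$, with $\tau^2=\Gamma_{11}-\Gamma_{12}^2/\Gamma_{22}$. Moreover $V\ge V^{\rm orc}$.*

*(b) If $\Gamma_{12}=0$, then*
$$
V-V^{\rm orc}=\frac{(\sigma^2+c)\,\mathsf m^2}{\bar\pi}\Big(\frac1{\mathsf v-\lambda}-\frac1{\mathsf v}\Big)>0,\qquad \frac1\lambda=\frac1\omega+\frac{Q_{11}Q_{22}}{C_{11}C_{22}}, \tag{6}
$$
*where $\omega=\mathsf E[\operatorname{Var}(t\mid m,a)\mid a=1]$. As $\delta\to\infty$ with $\vartheta$ fixed, $V^{\rm orc}$ stays bounded and $V\to\infty$.*

When $\Gamma_{12}=0$, the outcome is independent of $a$. The gap (6) arises because the statistician must still allow for confounding, along a direction that cannot be located. Ignorance of that direction reduces the usable variance of $t$ from $\mathsf v$ to $\mathsf v-\lambda$.

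Theorem 2 holds along all convergent sequences, which forces $V$ to be continuous in $\vartheta$. The strict gap therefore persists on an open set of parameters.

## 4 Proofs

### 4.1 Exact asymptotics for the marginal likelihood

Let $\mathbb P_\vartheta$ be model (1) with $\mu_x=0$ and with the rows of $\Theta$ drawn independently from $N(0,\Gamma/p)$. The *full experiment* observes $(x_i,O_i)_{i\le n}$. The *centered experiment* observes $(x_i-\bar x,O_i)_{i\le n}$, whose law does not depend on $\mu_x$.

We call an experiment *LAN at $\vartheta_n$ with covariance $\mathcal V$* if there are statistics $\widehat h_n\Rightarrow N(0,\mathcal V)$ such that, for every bounded sequence $h_n$,
$$
\log\frac{d\mathbb P_{\vartheta_n+h_n/\sqrt n}}{d\mathbb P_{\vartheta_n}}=h_n^\top\mathcal V^{-1}\widehat h_n-\tfrac12h_n^\top\mathcal V^{-1}h_n+o_P(1)\quad\text{under }\mathbb P_{\vartheta_n}. \tag{7}
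$$

**Theorem 4.** *Under Assumption A1, there is a matrix $\mathcal I\succ0$ with $(\mathcal I^{-1})_{11}=(\mathcal J^+)_{11}$ such that, for every sequence $\vartheta_n\to\vartheta$:*

*(a) the full experiment is LAN at $\vartheta_n$ with covariance $\mathcal I^{-1}$;*

*(b) the centered experiment is LAN at $\vartheta_n$ with covariance $\mathcal V=\mathcal I^{-1}+\operatorname{diag}(Q,0)$, where $Q$ occupies the $b$-block.*

The proof is in Appendices B and C. Note that $\mathcal V_{11}=V$.

### 4.2 Efficiency theorems from exact asymptotics

**Proof of Theorem 1.** By monotone convergence, we may assume that $w$ is bounded. The local asymptotic minimax theorem [VW96, Theorem 3.11.5] states that under (7), any estimators of the first coordinate satisfy
$$
\sup_{\mathcal F\text{ finite}}\ \liminf_n\ \max_{h\in\mathcal F}\ \mathbb E_{\vartheta+h/\sqrt n}\,w\big(|\sqrt n(T_n-b_1)-h_1|\big)\ge\mathbb E\,w\big(|N(0,\mathcal V_{11})|\big).
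$$

Draw $\Theta$ as under $\mathbb P_{\vartheta+h/\sqrt n}$, and independently draw $\mu_x\sim N(0,\varsigma^2I)$. Let $\varsigma\to\infty$ with $n$ fixed. Up to a vanishing error in total variation, $\bar x$ is then independent of the centered data, with a law free of $h$. So $T_n$ acts as a randomized estimator in the centered experiment, and the display applies to it.

The random summary $(b,\sigma^2,\Theta^\top\Theta)$ is within $O_P(n^{-1/2})$ of $\vartheta$. Each averaged risk is therefore at most the supremum over $\mathcal N_n(R)$, plus an error that vanishes as $n\to\infty$ and then $R\to\infty$. ∎

**Proof of Theorem 2.** First work under $\mathbb P_{\vartheta_n}$. The centered likelihood is (5) with $z\mid\Theta\sim N(0,\Theta^\top\Theta)$. Replacing this law by $N(0,\Gamma)$ costs $o(1)$ in total variation. By contiguity, (7) therefore also holds for ratios of $\widetilde L$.

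With probability arbitrarily close to one, $\widetilde\vartheta$ is one of a bounded number of grid points within $O(n^{-1/2})$ of $\vartheta_n$. Applying (7) at the interpolation nodes of each such point gives
$$
\big(\sqrt n(\widehat\mu-\mu_y),\widehat V\big)=(\widehat h_{n,1},V)+o_P(1). \tag{8}
$$

We now pass to deterministic coefficients. The estimator is invariant under rotations and translations of the covariates, so its law depends only on the summary. Fix a bounded continuous function of the left side of (8). For symmetric $B$, let $\chi_n(B)$ be its expectation at the summary $(b_n,\sigma_n^2,\Gamma_n+B/\sqrt n)$.

Changing $\Theta$ to $\Theta'$ costs $O(n\|\Theta-\Theta'\|^2)$ in Kullback–Leibler divergence. By Pinsker's inequality, the $\chi_n$ are equicontinuous on bounded sets. Let $\chi$ be a locally uniform subsequential limit.

Apply (8) with $\Gamma_n+B/\sqrt n$ in place of $\Gamma_n$. By the central limit theorem for $\Theta^\top\Theta$, the average $\mathbb E\chi(B+W)$ equals the claimed limit for every $B$, where $W$ is a nondegenerate Gaussian symmetric matrix. Gaussian location families are complete, so $\chi$ itself equals that constant. Take $B=0$. ∎

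Theorem 3 is proved in Appendix E.

## 5 Discussion

Model (1) has an exact efficiency bound at every aspect ratio, and a joint random-effects fit attains it. The results have the following limitations.

- Log-concavity gives posterior concentration and uniqueness in (2). It excludes links with a positive floor, such as the one simulated in [CW23]. Singular $\Gamma$ is also excluded.
- We prove $V\ge V^{\rm orc}$ everywhere, but strict inequality only near $\Gamma_{12}=0$.
- The bound is a worst case over $\mu_x$ and the orientation of $\Theta$. Sparsity, or a known bound on $\mu_x$, may allow a smaller variance.
- Gaussian covariates with known covariance are used throughout.

## Appendix A: The fixed point equation

In Appendices A–C, write $\alpha=\sigma^2$. The dimensions of $\eta$ and $\alpha$ play no role. We use the following properties of $P$, which hold locally uniformly in $\alpha$.

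- **(P1)** $P$ is positive and bounded, the derivatives of $\ell$ in $(\eta,\alpha)$ are polynomially bounded in $(o,\eta)$, and $0\preceq-\nabla_\eta^2\ell\preceq L_0I$. Given $\eta$, the response has Gaussian tails about a center of size $O(1+|\eta|)$.
- **(P2)** The $\chi^2$-divergence between the response laws at nearby $(\eta,\alpha)$ and $(\eta',\alpha')$ is $O(|\eta-\eta'|^2+|\alpha-\alpha'|^2)$, uniformly in $\eta$.
- **(P3)** $\bar J\succ0$ for all $0\preceq C\preceq\Gamma$.

Property (P1) follows from Assumption A1, and justifies the differentiations under integrals below. For (P2), use $2\ell(\eta+e)-\ell(\eta)\le\ell(\eta+2e)+L_0|e|^2$ and the explicit Gaussian divergence. For (P3), suppose $k^\top g=0$ almost surely. Differentiating $\mathsf E[a\mid m]$ along $k$ gives $k_2=0$, and then differentiating $\mathsf E[ay\mid m]$ gives $k_1=0$.

**Lemma 1.** *Equation (2) has exactly one solution with $0\prec C\preceq\Gamma$, and it satisfies $C\prec\Gamma$.*

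*Proof.* Brouwer's theorem, applied to $C\mapsto(\Gamma^{-1}+\bar J/\delta)^{-1}$, gives a solution. By (P3), the solutions for $\delta$ in a compact set form a compact subset of $\{0\prec C\prec\Gamma\}$.

Convolution preserves log-concavity, so $J\succeq0$. We have $J\preceq L_0I$ by (P1), and $J\preceq C^{-1}$ because $C-CJC=\operatorname{Cov}(u\mid m,O)$.

Let $\partial$ be the derivative in a direction $\dot C$, and put $\mathcal L=\frac12\dot C\bullet\nabla_m^2$. The heat equation $\partial Z=\mathcal LZ$ gives $(\partial-\mathcal L)(Zgg^\top)=-ZJ\dot CJ$. The covariance of $m$ moves by $-\dot C$, so $\partial\bar J=-\mathsf E[J\dot CJ]$. Hence $\Phi(C)=\bar J-\delta(C^{-1}-\Gamma^{-1})$ satisfies
$$
\dot C\bullet\partial\Phi=\delta\operatorname{tr}[(C^{-1}\dot C)^2]-\mathsf E\operatorname{tr}[(J\dot C)^2]\ \ge\ \operatorname{tr}\big[(\delta C^{-1}-\bar J)\,\dot CC^{-1}\dot C\big].
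$$
At a solution, $\delta C^{-1}-\bar J=\delta\Gamma^{-1}\succ0$, so the Jacobian of $\Phi$ is invertible. By compactness and the implicit function theorem, the number of solutions does not depend on $\delta$. For $\delta>L_0\|\Gamma\|$, the display shows that $\Phi$ is strictly monotone everywhere. That number is therefore one. ∎

## Appendix B: Proof of Theorem 4(a)

We work under $\mathbb P_{\vartheta_n}$ and omit the index on the parameters. Let $L$ be the marginal likelihood. The main task is to show that $-n^{-1}\nabla^2\log L$ converges to a constant.

### B.1 Posterior concentration

Let $\langle\cdot\rangle$ denote posterior expectation over $\Theta$, and $\langle\cdot\,;\cdot\rangle$ posterior covariance. Superscripts $1,2$ denote independent posterior draws. Put $u_i=\Theta^\top x_i$, $\ell_i=\ell(O_i\mid b+u_i)$, $\psi_i=\nabla_\eta\ell_i$, and
$$
\bar\Theta=\langle\Theta\rangle,\quad \tilde\Theta=\Theta-\bar\Theta,\quad G_n=\langle\Theta^\top\Theta\rangle,\quad Q_n=\bar\Theta^\top\bar\Theta,\quad C_n=G_n-Q_n .
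$$
In this appendix, $Y=O(\epsilon_n)$ means that every moment of $\|Y\|/\epsilon_n$ is bounded, under the joint law of the data and the draws. A posterior draw and the true $\Theta$ have the same joint law with the data. In particular, $G_n-\Gamma=O(n^{-1/2})$.

The posterior is $(p/\|\Gamma\|)$-strongly log-concave. The Brascamp–Lieb inequality [BL76], applied to powers of $|F-\langle F\rangle|$, gives for $r\ge2$
$$
\langle|F-\langle F\rangle|^r\rangle\lesssim n^{-r/2}\langle\|\nabla F\|^r\rangle. \tag{9}
$$
Thus $\tilde\Theta^\top\tilde\Theta-C_n$ and $\tilde\Theta^{1\top}\tilde\Theta^2$ are $O(n^{-1/2})$. Apply (9) to linear and quadratic forms and use duality. For any scalar function $W$ and $\xi=\tilde\Theta k$, this gives
$$
\|\langle W\tilde\Theta\rangle\|\lesssim\frac{\langle W^2\rangle^{1/2}}{\sqrt n},\qquad \|\langle W;\xi\xi^\top\rangle\|_F\lesssim\frac{|k|^2\langle W^2\rangle^{1/2}}{n},\qquad \|\langle\xi\xi^\top\rangle\|_F\lesssim\frac{|k|^2}{\sqrt n}. \tag{10}
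$$

Now let $\partial$ be the derivative in a direction $\dot\vartheta=(\dot b,\dot\alpha,\dot\Gamma)$, with the data fixed. Define
$$
U=\sum_i\partial\ell_i+\frac p2\,\Gamma^{-1}\dot\Gamma\Gamma^{-1}\bullet(\Theta^\top\Theta-\Gamma).
$$
Then $\partial\log L=\langle U\rangle$ and $\partial\langle F\rangle=\langle\partial F\rangle+\langle F;U\rangle$. At the true $\Theta$, the terms $\partial\ell_i$ are conditionally independent and centered, so $U=O(\sqrt n)$. It follows that $\partial\bar\Theta$, $n^{-1}\nabla^2\log L$ and
$$
D_n=\bar\Theta^\top\partial\bar\Theta,\qquad \dot C_n=\partial C_n
$$
are all $O(1)$.

### B.2 A differentiated cavity approximation

**Lemma 2.** *Let $\langle\cdot\rangle$ be the posterior given the first $n-1$ observations, and let $x=x_n$. Let $U=O(\sqrt n)$ be any function of $\Theta$ and those observations. Put*
$$
m=\bar\Theta^\top x,\qquad \dot m=\langle\Theta;U\rangle^\top x,\qquad \dot C=\langle\tilde\Theta^\top\tilde\Theta;U\rangle .
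$$
*For smooth $f$ with polynomially bounded derivatives, let $\bar f$ be its convolution with $N(0,C_{n-1})$. Then, in $L^2$,*
$$
\langle f(\Theta^\top x)\rangle-\bar f(m)\to0,\qquad \langle f(\Theta^\top x);U\rangle-\dot m^\top\nabla\bar f(m)-\tfrac12\dot C\bullet\nabla^2\bar f(m)\to0 .
$$
*The convergence is uniform over functions with common derivative bounds.*

*Proof.* Center $U$ so that $\langle U\rangle=0$, and first take $f(u)=e^{ik^\top u}$. Write
$$
\xi=\tilde\Theta k,\qquad \nu=\langle\|\xi\|^2\rangle,\qquad \epsilon_\xi=e^{-\|\xi\|^2/2},\qquad r=\xi^{1\top}\xi^2 .
$$
Both $\|\xi\|^2-\nu$ and $r$ are $O(n^{-1/2})$. All implied constants in this proof are polynomial in $|k|$.

Decompose $e^{i\xi^\top x}=\epsilon_\xi(1+i\xi^\top x)+\rho_\xi(x)$. Gaussian integration gives
$$
\mathbb E_x\big[\rho_{\xi^1}\overline{\rho_{\xi^2}}\big]=\epsilon_{\xi^1}\epsilon_{\xi^2}(e^r-1-r).
$$
Note also that $\epsilon_{\xi^1}\epsilon_{\xi^2}e^{|r|}\le1$. The first error in the lemma has mean square, over $x$, equal to
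$$
|\langle\epsilon_\xi\rangle-e^{-\nu/2}|^2+\langle\epsilon_{\xi^1}\epsilon_{\xi^2}(e^r-1)\rangle=O(n^{-1/2}).
$$

Up to the factor $e^{ik^\top m}$, the second error is the sum of three terms.

- The term $\big\langle U\{\epsilon_\xi-e^{-\nu/2}(1-\frac12(\|\xi\|^2-\nu))\}\big\rangle$ is $O(n^{-1/2})$ by Taylor's theorem.
- The term $i\langle U(\epsilon_\xi-e^{-\nu/2})\xi\rangle^\top x$ is $O(n^{-1/2})$ by (10), because $U(\epsilon_\xi-e^{-\nu/2})=O(1)$.
- With $W=U\epsilon_\xi$, the term $\langle U\rho_\xi(x)\rangle$ has mean square at most
$$
\tfrac12\|\langle W\xi\xi^\top\rangle\|_F^2+\langle|U^1U^2|\,|r|^3\rangle .
$$
Here $\langle W\rangle=\langle U(\epsilon_\xi-e^{-\nu/2})\rangle=O(1)$. So the first summand is $O(1/n)$ by (10), and the second is $O(n^{-1/2})$.

Both errors thus have $L^2$ norm at most $n^{-1/4}$ times a polynomial in $|k|$.

For general $f$, multiply by a smooth cutoff at radius $\log n$ and use Fourier inversion. This costs a power of $\log n$. The discarded part is negligible, because $\Theta^\top x$ and $N(0,G_{n-1})$ leave that ball with probability smaller than any power of $n$. ∎

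### B.3 Leave-one-out averages

Subscripts on $\langle\cdot\rangle$ now indicate the sample size. Write $P_n=P(O_n\mid b+u_n)$, so that $\langle F\rangle_n=\langle FP_n\rangle_{n-1}/\langle P_n\rangle_{n-1}$. Let $\phi_i=\phi(O_i,u_i,\vartheta)$, where $\phi$ has polynomially bounded derivatives. We need three facts.

*Approximation.* The conditional density of $O_n$ given $x_n$ and the earlier data is $\langle P(o\mid b+u_n)\rangle_{n-1}$. It is bounded, and $O_n$ is tight. Integrating the errors in Lemma 2 over bounded sets of $o$ therefore shows that the lemma holds in probability when $f$ depends on $O_n$. It also shows that this density approaches $Z(o,m,C_{n-1})$ in $L^1$, in probability. Since $Z$ is bounded below in probability, the quotient rule gives
$$
\langle\phi_n\rangle_n=\bar\phi+o_P(1),\qquad \partial\langle\phi_n\rangle_n=\dot{\bar\phi}+o_P(1). \tag{11}
$$
Here $\bar\phi=\mathsf E[\phi\mid m,O]$ is evaluated at $(O_n,m,C_{n-1})$. The dot denotes its derivative when $(m,C,\vartheta)$ moves in the direction $(\dot m,\dot C_{n-1},\dot\vartheta)$.

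*Uniform integrability.* Let $\beta_i=\langle\phi_i;U\rangle$, $d_i=1+\langle\|\nabla_u\phi_i\|^2\rangle$ and $T=\sum_i\beta_i^2/d_i$. Then $T=\langle\sum_i(\beta_i/d_i)\phi_i;U\rangle$. With $X$ the design matrix, Cauchy–Schwarz and (9) give
$$
T\lesssim n^{-1}\|X\|_{\rm op}^2\langle U^2\rangle=O(n).
$$
By exchangeability, $\beta_n/\sqrt{d_n}$ is bounded in $L^2$. Hence $\partial\langle\phi_n\rangle$, multiplied by any $O(1)$ variable, is bounded in $L^{3/2}$.

*Stability.* Let $F=O(1)$ be a function of $\Theta$ and the first $n-1$ observations. Lemma 2 with $U=\sqrt nF$ gives
$$
\langle F\rangle_n-\langle F\rangle_{n-1}=\frac{\langle P_n;F\rangle_{n-1}}{\langle P_n\rangle_{n-1}}=o_P(1). \tag{12}
$$
By (10), we also have $\|\bar\Theta_n-\bar\Theta_{n-1}\|=O_P(n^{-1/2})$.

Up to $o_P(1)$, the matrices $D_n$ and $\partial G_n$ are the posterior covariances of $U/\sqrt n$ with $\sqrt n\,\bar\Theta_{n-1}^\top(\Theta-\bar\Theta_{n-1})$ and $\sqrt n(\Theta^\top\Theta-\Gamma)$, respectively. Moreover,
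$$
n^{-1}\partial^2\log L=\langle\partial U/n\rangle+\langle U/\sqrt n\,;U/\sqrt n\rangle.
$$
All these functions are $O(1)$, and the $n$th summand of $U$ contributes negligibly. Apply (12) to the functions and their products, and use $\dot C_n=\partial G_n-D_n-D_n^\top$. We find that removing the last observation changes $C_n$, $D_n$, $\dot C_n$ and $n^{-1}\nabla^2\log L$ by $o_P(1)$.

Let $\mathbf S_n$ collect these four quantities, for all coordinate directions $\dot\vartheta$. Pass to a subsequence on which $\mathbf S_n\Rightarrow\mathbf S$. Its components $C,D,\dot C$ may for now be random.

**Lemma 3.** *Let $w_i$ be one of $\langle\phi_i\rangle\langle\phi_i'\rangle$ and $\langle\phi_i\rangle\,\partial\langle\phi_i'\rangle$, for two functions $\phi,\phi'$ as above. Suppose that $n^{-1}\sum_iw_i=\Lambda(\mathbf S_n)+o_P(1)$, with $\Lambda$ continuous. Then almost surely*
$$
\Lambda(\mathbf S)=\mathsf E[\widehat w],
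$$
*where $\widehat w$ is the surrogate expression given by (11). In this expectation, $(m,\dot m)$ is centered Gaussian with $\mathsf E[mm^\top]=\Gamma-C$ and $\mathsf E[m\dot m^\top]=D$, and $O$ has density $Z(\cdot,m,C)$ given $(m,\dot m)$.*

*Proof.* The statistic $\mathbf S_n$ is symmetric in the observations. So for bounded continuous $\Psi$,
$$
\mathbb E\Big[\Psi(\mathbf S_n)\,\frac1n\sum_iw_i\Big]=\mathbb E[\Psi(\mathbf S_n)\,w_n].
$$
Both integrands are uniformly integrable. By stability, we may replace $\mathbf S_n$ by $\mathbf S_{n-1}$ on the right.

Given the first $n-1$ observations, $(m,\dot m)$ is Gaussian with a tight covariance matrix. Along a further subsequence, (11) therefore gives
$$
\mathbb E[\Psi(\mathbf S)\Lambda(\mathbf S)]=\mathbb E\big[\Psi(\mathbf S)\,\mathsf E\widehat w\big].
$$
Since $\widehat w$ is affine in $\dot m$, the value $\mathsf E\widehat w$ is a function of $(C,D,\dot C)$. As $\Psi$ is arbitrary, the claim follows. ∎

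### B.4 The limiting Hessian

Integration by parts under the posterior gives the exact identities
$$
p\,\bar\Theta\Gamma^{-1}=\sum_ix_i\langle\psi_i\rangle^\top,\qquad p\,(G_n\Gamma^{-1}-I)=\sum_i\langle u_i\psi_i^\top\rangle .
$$
Pair the first identity with $\bar\Theta$ and with $\partial\bar\Theta$, pair its derivative with $\bar\Theta$, and differentiate the second. With $\delta_n=p/n$, we obtain
$$
\begin{aligned}
\delta_nQ_n\Gamma^{-1}&=\tfrac1n\textstyle\sum_i\langle u_i\rangle\langle\psi_i\rangle^\top,\\
\delta_n\Gamma^{-1}D_n&=\tfrac1n\textstyle\sum_i\langle\psi_i\rangle\,\partial\langle u_i\rangle^\top,\\
\delta_n(D_n-Q_n\Gamma^{-1}\dot\Gamma)\Gamma^{-1}&=\tfrac1n\textstyle\sum_i\langle u_i\rangle\,\partial\langle\psi_i\rangle^\top,\\
\delta_n\,\partial(G_n\Gamma^{-1})&=\tfrac1n\textstyle\sum_i\partial\langle u_i\psi_i^\top\rangle .
\end{aligned} \tag{13}
$$
Lemma 3 applies to each line. By Gaussian integration by parts, the surrogate posterior means of $\psi$, $u$ and $u\psi^\top$ are $g$, $m+Cg$ and $K$.

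The first line of (13) becomes
$$
\delta Q\Gamma^{-1}=C\bar J. \tag{14}
$$
Equivalently, $C(\bar J+\delta\Gamma^{-1})=\delta I$. So $C$ is the deterministic solution of (2), and $Q\succ0$.

Define
$$
A=Q^{-1}D,\qquad N=\dot C-CA-A^\top C,\qquad \Delta=\Gamma A+A^\top\Gamma+N-\dot\Gamma,\qquad \Xi=\delta\,\Gamma^{-1}\Delta\Gamma^{-1}.
$$
Then $\mathsf E[\dot m\mid m]=A^\top m$, and $\Delta$ is the limit of $\partial G_n-\dot\Gamma$. Once $\dot m$ is replaced by $A^\top m$, the dot derivative of $\log Z$ is exactly $s_v$, with $v=(\dot b,\dot\alpha,A,N)$. Consequently, if $f$ has mean zero given $m$ for all values of $(m,C,\vartheta)$, then
$$
\mathsf E\dot f=-\mathsf E[f\,s_v]. \tag{15}
$$

With $M=\mathsf E[g\dot g^\top]$, the last three lines of (13) become
$$
\delta\Gamma^{-1}D=\bar J\dot C+MC, \tag{16}
$$
$$
\delta(D-Q\Gamma^{-1}\dot\Gamma)\Gamma^{-1}=-\mathsf E[mg^\top s_v]+CM, \tag{17}
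$$
$$
\mathsf E[Ks_v]+\Gamma\Xi=0. \tag{18}
$$
By (14), equation (16) gives $M=-\bar J(NC^{-1}+A^\top)$. Substituting into (17) and using (14) and (2),
$$
-\mathsf E[mg^\top s_v]=C\bar J\big\{\Delta\Gamma^{-1}+N(C^{-1}-\Gamma^{-1})\big\}=Q\Xi+\delta^{-1}C\bar JN\bar J .
$$
Add this to (18) and multiply by $C^{-1}$. Since $K=mg^\top+CH$, the result is
$$
\mathsf E[Hs_v]-\delta^{-1}\bar JN\bar J+\Xi=0. \tag{19}
$$

Now consider the quadratic form
$$
\mathcal Q(\dot\vartheta,A,N)=v^\top\mathcal Jv+\frac\delta2\operatorname{tr}\big[(\Gamma^{-1}\Delta)^2\big],
$$
and write $\mathcal Q[\cdot,\cdot]$ for its bilinear form. Equations (18) and (19) say exactly that $\mathcal Q$ is stationary in $A$ and in $N$. Call such a vector $\mathbf v=(\dot\vartheta,A,N)$ a *stationary lift* of $\dot\vartheta$.

The $(b,\alpha)$-components of $-n^{-1}\partial\nabla\log L$ equal $-n^{-1}\sum_i\partial\langle\nabla_{(b,\alpha)}\ell_i\rangle$. By Lemma 3 and (15), their limit is $\mathsf E[s_v\nabla_{(b,\alpha)}\log Z]$. By the formula for $U$, the $\Gamma$-component has limit $-\Xi/2$. These are the components of $\frac12\nabla_{\dot\vartheta}\mathcal Q$. So the limit $\mathcal I$ of $-n^{-1}\nabla^2\log L$ satisfies
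$$
\dot\vartheta'^\top\mathcal I\dot\vartheta=\mathcal Q\big[\mathbf v,(\dot\vartheta',A',N')\big]\quad\text{for all }\dot\vartheta',A',N'. \tag{20}
$$

We have shown that every direction has a stationary lift. Choose one as the second argument of (20). Two lifts of $\dot\vartheta$ differ only in $(A,N)$, so they give the same value. Hence $\mathcal I$ is deterministic and does not depend on the subsequence. We conclude that
$$
-n^{-1}\nabla^2\log L(\vartheta_n)\to\mathcal I\quad\text{in }L^2(\mathbb P_{\vartheta_n}),\ \text{ for every sequence }\vartheta_n\to\vartheta. \tag{21}
$$

### B.5 Completion of the proof

By (P2) and the Gaussian form of the prior, likelihood ratios between parameters at distance $O(n^{-1/2})$ are bounded in $L^2$. This holds when $\Theta$ is observed, and hence also when it is not.

By Cauchy–Schwarz, the convergence (21) at each intermediate point $\vartheta_n+sh_n/\sqrt n$, $0\le s\le1$, therefore holds in $L^1(\mathbb P_{\vartheta_n})$, with a bound uniform in $s$. Taylor's theorem gives
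$$
\log\frac{L(\vartheta_n+h_n/\sqrt n)}{L(\vartheta_n)}=h_n^\top S_n-\tfrac12h_n^\top\mathcal Ih_n+o_P(1),\qquad S_n=\frac{\nabla\log L(\vartheta_n)}{\sqrt n}=O(1).
$$
The likelihood ratios are uniformly integrable with mean one. Every limit point $S$ thus satisfies $\mathbb Ee^{h^\top S}=e^{h^\top\mathcal Ih/2}$ for all $h$, so $S_n\Rightarrow N(0,\mathcal I)$.

Suppose $\mathcal Ih=0$ for some $h\ne0$. Then $\mathbb P_{\vartheta+sh/\sqrt n}$ and $\mathbb P_\vartheta$ merge in total variation for every $s$. This contradicts Lemma 4 below, so $\mathcal I\succ0$.

Finally, take $\dot\vartheta=\mathcal I^{-1}e_1$ in (20). Varying $\dot\Gamma'$ gives $\Xi=0$, and varying the other coordinates gives $\mathcal Jv=e_1$. Therefore
$$
(\mathcal I^{-1})_{11}=v_1=v^\top\mathcal Jv=(\mathcal J^+)_{11}.\qquad ∎
$$

## Appendix C: Proof of Theorem 4(b)

We show that the centered likelihood is asymptotically a Gaussian convolution of the full one. Put $\bar z=\sqrt n\,\bar x\sim N(0,I_p)$. We identify a vector $z\in\mathbb R^2$ with the corresponding shift of the $b$-coordinates.

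**A reference measure.** Let $\mathbb P^0$ be the law obtained from $\mathbb P_{\vartheta_n}$ by generating the responses from $\eta_i=b+\Theta^\top(x_i-\bar x)$. Under $\mathbb P^0$, the vector $\bar z$ is independent of $\Theta$ and the centered data. Let $\langle\cdot\rangle_0$ be the posterior under $\mathbb P^0$, with mean $\bar\Theta_0$. It also satisfies (9).

The two laws differ by the intercept shift $\Theta^\top\bar z/\sqrt n$. By (P2) they are mutually contiguous, even with $\Theta$ included. Put $B=\bar\Theta-\bar\Theta_0$. By (9) and contiguity, both $B^\top(\Theta-\bar\Theta)$ and $B^\top(\Theta-\bar\Theta_0)$ tend to zero in probability. Hence $\|B\|\to0$ and $Q_0:=\bar\Theta_0^\top\bar\Theta_0\to Q$ in probability. Set $\zeta=\bar\Theta_0^\top\bar z$.

**Dependence on $\bar z$.** In the reference model, let $\Lambda_\Theta(h)$ be the joint likelihood ratio of $(\Theta,O_1,\dots,O_n)$ at $\vartheta_n+h/\sqrt n$ against $\vartheta_n$. The full and centered likelihoods at $\vartheta_n+h/\sqrt n$, relative to $\mathbb P^0$, are
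$$
\Lambda(h)=\langle\Lambda_\Theta(h+\Theta^\top\bar z)\rangle_0,\qquad \Lambda^c(h)=\mathbb E_{\bar z}\Lambda(h).
$$
Let $R_n\to\infty$ slowly, and define a function of the centered data by
$$
F(h)=\int\langle\Lambda_\Theta(h+z)\wedge R_n\rangle_0\,\varphi_C(z)\,dz .
$$
We claim that, uniformly over bounded $h$,
$$
\mathbb E^0\,|\Lambda(h)-F(h+\zeta)|\to0. \tag{22}
$$

By contiguity, $\Lambda_\Theta(h+\Theta^\top\bar z)$ is uniformly integrable, so it may be truncated at $R_n$. Then expand the mean square of the difference over $\bar z$, using two posterior draws. Each of the resulting terms integrates
$$
\big(\Lambda_{\Theta^1}(h+z_1)\wedge R_n\big)\big(\Lambda_{\Theta^2}(h+z_2)\wedge R_n\big)
$$
against a centered Gaussian law for $(z_1,z_2)$. By (9), the covariance in every term converges in probability to $\begin{pmatrix}\Gamma&Q\\Q&\Gamma\end{pmatrix}\succ0$. These laws therefore merge in total variation, and the mean square is at most $R_n^2\cdot o(1)$. This proves (22).

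**The convolution.** Average (22) over $\bar z$, translate the variable of integration by $\zeta$, and use (22) again:
$$
\Lambda^c(h)=\int F(h+z)\varphi_{Q_0}(z)\,dz+o_P(1)=\int\Lambda(h+z)\,\varphi_Q(z+\zeta)\,dz+o_P(1).
$$
To justify the second step, note that $F(h+z)$ and $\Lambda(h+z)$ have mean at most one for each $z$, and that $\zeta$ is tight. Both integrals may thus be restricted to a large ball, where (22) and Fubini's theorem apply.

Insert the expansion from part (a). This is permitted by the same tail bound and the local $L^2$ bound on likelihood ratios. Evaluating the Gaussian integral gives
$$
\frac{\Lambda^c(h)}{\Lambda^c(0)}=\frac{\varphi_{\mathcal V}(h-\widehat h_n)}{\varphi_{\mathcal V}(\widehat h_n)}+o_P(1),\qquad \widehat h_n=\mathcal I^{-1}S_n+\zeta .
$$
This is (7). Evaluating it at the coordinate vectors shows that $\widehat h_n$ is within $o_P(1)$ of a function of the centered data. Its asymptotic normality follows from uniform integrability, as in Section B.5. ∎

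## Appendix D: The pilot estimator

**Lemma 4.** *There is a rotation- and translation-invariant estimator of $\vartheta$ with error $O_P(n^{-1/2})$, locally uniformly in $\vartheta$. This holds for deterministic $\Theta$ and under $\mathbb P_\vartheta$.*

*Proof.* Write $\Theta=(\theta,\gamma)$ and $\pi_k=\mathbb E\pi^{(k)}(\eta_2)$. Gaussian integration by parts gives $\mathbb E[ay]=\bar\pi b_1+\pi_1\Gamma_{12}$ and
$$
v_a:=\operatorname{Cov}(x,a)=\pi_1\gamma,\qquad v_y:=\operatorname{Cov}(x,ay)=\bar\pi\theta+(\pi_1b_1+\pi_2\Gamma_{12})\gamma .
$$
Estimate $\bar\pi$, $\mathbb E[ay]$ and $\mathbb E[ay^2]$ by sample means. Estimate the inner products of $v_a,v_y$ by U-statistics with kernels
$$
\tfrac14(f_1-f_2)(f'_3-f'_4)\,(x_1-x_2)^\top(x_3-x_4),\qquad f,f'\in\{a,ay\}.
$$
Each kernel has second moment $O(p)$, and its first-order projection has variance $O(1)$. The variance of each U-statistic is thus $O(1/n+p/n^2)=O(1/n)$.

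These six moments determine $\vartheta$ smoothly, in three steps.

1. The pair $(\bar\pi,\|v_a\|)$ is the gradient of $(b_2,s)\mapsto\mathbb E\,\Pi(b_2+st)$ at $s=\sqrt{\Gamma_{22}}$, where $\Pi'=\pi$ and $t\sim N(0,1)$. As in [CW23], the Hessian is positive definite, so this determines $(b_2,\Gamma_{22})$.
2. The pair $(\mathbb E[ay],\,v_a^\top v_y/\pi_1)$ is linear in $(b_1,\Gamma_{12})$, with determinant $\bar\pi^2\mathsf v>0$.
3. The moments $\|v_y\|^2$ and $\mathbb E[ay^2]$ then determine $\Gamma_{11}$ and $\sigma^2$, with slopes $\bar\pi^2$ and $\bar\pi$.

Under $\mathbb P_\vartheta$, use in addition that $\Theta^\top\Theta-\Gamma=O_P(n^{-1/2})$. ∎

## Appendix E: Proof of Theorem 3

**Part (a).** The oracle observes $t^*=\eta_2/\|\gamma\|$, which is $N(\mu_t,1)$ for an unknown $\mu_t$. Let $\perp$ denote projection onto $\gamma^\perp$, and put $\rho=\Gamma_{12}/\sqrt{\Gamma_{22}}$. Then
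$$
y=b_1+\rho\,(t^*-\mu_t)+\theta_\perp^\top(x-\mu_x)_\perp+\sigma\varepsilon,\qquad \|\theta_\perp\|^2=\tau^2,
$$
and $x_\perp$ is independent of $(t^*,a)$.

This is a model of the same form as before. It has a scalar index, covariates $x_\perp$, response $(t^*,a,ay)$ and $\alpha=(\mu_t,\rho,\sigma^2)$. It satisfies (P1)–(P3). Lemma 4 and the sample mean of $t^*$ supply a pilot estimator. Section 4.2 and Appendices A–C therefore apply, and it remains to evaluate (4).

In the surrogate, write $C=c$, $\nu=\sigma^2+c$ and $t=t^*-\mu_t$. Then $g=ar/\nu$, where $r\sim N(0,\nu)$ is independent of $(t,a,m)$. Hence $\bar J=\bar\pi/\nu$, which gives the stated equation for $c$.

The score for $(b_1,\mu_t,\rho)$ is $g\,(\dot b_1-\rho\dot\mu_t+\dot\rho\,t)+\dot\mu_t\,t$. It is orthogonal to the scores for $(\sigma^2,A,N)$. The corresponding block of $\mathcal J$ is
$$
\nu^{-1}\,\mathbb E\big[a(\dot b_1-\rho\dot\mu_t+\dot\rho\,t)^2\big]+\dot\mu_t^2 .
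$$
Inverting gives $(\mathcal J^+)_{11}=\nu\kappa+\rho^2$, and adding $Q=\tau^2-c$ gives $V^{\rm orc}$. The oracle may also use $\widehat\mu$, so Theorem 2 and the oracle lower bound imply $V\ge V^{\rm orc}$.

**Part (b).** Rescale the argument of the link so that $\Gamma_{22}=1$. The map in Lemma 1 preserves diagonal matrices, so $C=\operatorname{diag}(c_1,c_2)$ and $Q=\operatorname{diag}(q_1,q_2)$. Put $\varrho_j=q_j/c_j$ and $\nu=\sigma^2+c_1$.

As above, $g_1=ar/\nu$ and $\bar J_{11}=\bar\pi/\nu$, so $c_1=c$. The score $g_2$ depends only on $(a,m_2)$, and $H_{12}=g_1g_2$.

The symmetry $(m_1,r)\mapsto-(m_1,r)$ separates the coordinates $(\dot b_1,A_{12},A_{21},N_{12})$ from the others in $\mathcal J$. Introduce
$$
\hat t=m_2+c_2g_2=\mathsf E[t\mid m,a],\qquad \phi=m_2-q_2g_2,\qquad d=c_1A_{12}+N_{12},\qquad e=A_{21}+d .
$$
On this block, $s_v=g_1(\dot b_1+e\hat t-d\phi)+A_{12}m_1g_2$. Using $\bar J_{11}/\delta=q_1/(c_1\Gamma_{11})$, the form (3) becomes
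$$
\frac{\bar\pi}{\nu}\,\mathsf E_1\big[(\dot b_1+e\hat t-d\phi)^2\big]-\frac{\bar J_{22}}{c_1}\,d^2+\frac{\bar J_{22}}{\Gamma_{11}}\,(d+q_1A_{12})^2, \tag{23}
$$
where $\mathsf E_1$ conditions on $a=1$. The variable $A_{12}$ appears only in the last square. That square therefore does not affect the $(1,1)$ entry of the inverse.

Gaussian integration by parts gives $\mathsf E_1[\phi f(m_2)]=q_2\,\mathsf E_1f'(m_2)$. Also $\partial\hat t/\partial m_2=\operatorname{Var}(t\mid m,a)/c_2$. It follows that
$$
\mathsf E_1\phi=0,\quad \mathsf E_1[\phi\hat t]=\varrho_2\omega,\quad \mathsf E_1\phi^2=\varrho_2-\varrho_2^2\omega,\quad \mathsf E_1\hat t=\mathsf m,\quad \operatorname{Var}_1\hat t=\mathsf v-\omega .
$$
By (2), $\nu\bar J_{22}/(\bar\pi c_1)=\varrho_2(1+1/\varrho_1)$. The first two terms of (23) are thus $\bar\pi/\nu$ times
$$
(\dot b_1+e\,\mathsf m)^2+e^2(\mathsf v-\omega)-2ed\,\varrho_2\omega-d^2\big(\varrho_2^2\omega+\varrho_2/\varrho_1\big).
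$$
Eliminating $d$ leaves $(\dot b_1+e\,\mathsf m)^2+e^2(\mathsf v-\lambda)$, with $\lambda=\omega/(1+\varrho_1\varrho_2\omega)$. Since $0<\lambda<\omega\le\mathsf v$, the block is invertible, and
$$
V=q_1+\frac{\nu}{\bar\pi}\Big(1+\frac{\mathsf m^2}{\mathsf v-\lambda}\Big).
$$
The same expression with $\lambda=0$ equals $V^{\rm orc}$, which proves (6).

Finally, let $\delta\to\infty$. Since $\bar J$ is bounded, (2) gives $Q\to0$. Hence $\omega\to\mathsf v$ and $\lambda\to\mathsf v$, so $V\to\infty$. Meanwhile $V^{\rm orc}\le(\sigma^2+\Gamma_{11})\kappa$. ∎
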